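\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tr}{\top}
\DeclareMathOperator{\dv}{div}

\title{\bf Recovering the Controllability Energy of Nonlinear Systems on the Torus from Finitely Many Kernel Gramians}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The controllability energy of a linear system is determined by the gramian of its stationary response to white noise. We find the nonlinear counterpart of this fact, with gramians formed in a reproducing kernel Hilbert space. We consider smooth, controllable, bracket generating control-affine systems on the $n$-torus, $n\ge2$, with known input fields and a stable, controllable linearization at the origin. For every such system and almost every choice of $n+1$ noise levels, the gramians for a universal kernel determine, within this class, the invariant measure at all noise levels and the controllability energy below the barrier of the origin's basin. The number $n+1$ is optimal: at any $n$ prescribed levels, a generic system shares its gramians with systems of different energy. For fully actuated systems with a known Sobolev bound on the drift, we construct a consistent estimator of the energy, truncated below the barrier, from $m$ independent stationary samples at each of the $n+1$ levels. For each analytic system its error is $O(m^{-1/2})$ up to logarithmic factors.
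\end{abstract}

\section{Introduction}
One of the simplest experiments that can be performed on a control system is to feed it noise and record where the state is found. For a linear system the covariance of these records is the controllability gramian, which gives the least input energy needed to reach any state. Bouvrie and Hamzi~\cite{BH} proposed to treat nonlinear systems in the same way, by forming the gramian in a reproducing kernel Hilbert space (RKHS) from independent samples of the invariant measure. They showed that the resulting energy estimator converges to a population limit, and left open how this limit is related to the true controllability energy. Behind that question lies a more basic one: do such gramians contain the energy at all?

The known links between the two objects are of two kinds. For special systems the invariant density is an explicit function of the energy~\cite{newman}. In general the energy, which is also the Freidlin--Wentzell quasipotential, appears in the limit of vanishing noise~\cite{FW,biswas,kashima,hartmann}. That limit is hard to use with data, because the states of interest become exponentially rare. Other data-based methods use trajectories~\cite{lin}, and so need time information that a gramian does not retain.

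In this paper we show that finitely many gramians, at fixed positive noise levels, are enough, and we find the exact number. We work with smooth control-affine systems on the $n$-torus, $n\ge2$, which are controllable and bracket generating and have a stable, controllable linearization at the origin. The kernel is universal and the input fields are known. There may be as few as one input. For \emph{every} such system, the gramians at almost any $n+1$ noise levels determine the invariant measure at all levels, and the energy below the barrier of the origin's basin (Theorem~\ref{thm:unique}). For any $n$ prescribed levels, the gramians of a generic system do not determine its energy in any neighborhood of the origin (Theorem~\ref{thm:sharp}). In particular, no estimator based on a single invariant measure can be consistent for the true energy on this whole class, whatever its kernel and regularization. For fully actuated systems with a known Sobolev bound on the drift, we then give an estimator which uses $n+1$ levels and is consistent below the barrier. If the system is analytic, it converges at the parametric rate up to logarithms (Theorem~\ref{thm:est}).

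The main point is that the energy is determined even when the dynamics are not. For example, the drifts $-(\mathrm{Id}+\Sigma)\nabla V$, with $\Sigma$ a constant skew-symmetric matrix, have the same invariant measures under additive isotropic noise of any intensity. We show that whatever part of the drift is invisible at $n+1$ typical noise levels is invisible at all levels, and does not affect the energy. This is why Theorems~\ref{thm:unique} and~\ref{thm:est} need no rank condition on the densities.

\section{Energies, Invariant Measures and Gramians: Background}
In this section we fix the class of systems and recall the classical results that will be used.

\subsection{Linear Systems}
Let $\dot x=Ax+Bu$, with $A$ Hurwitz and $(A,B)$ controllable, and let $W_c$ solve $AW_c+W_cA^\tr=-BB^\tr$. The controllability energy is $L_c(x)=\frac12x^\tr W_c^{-1}x$. If $u$ is white noise of intensity $\eps$, the invariant measure is the centered Gaussian with covariance $\eps W_c$. So one noise level determines all the others, and it determines $L_c$, although it does not in general determine $A$. This is the statement we will extend.

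\subsection{Nonlinear Control Systems}\label{sec:control}
Let $\cX=(\RR/2\pi\mathbb{Z})^n$, $n\ge2$, and write $|x|$ for the distance from $x$ to the origin. Consider
\begin{equation}\label{sys}
\dot x=f(x)+G(x)u,\qquad G=(g_1,\dots,g_q),
\end{equation}
with $C^\infty$ coefficients and square integrable controls. We call the system \emph{admissible} if it satisfies the following.

\begin{assumption}\label{ass}
\mbox{}
\begin{itemize}\itemsep0pt
\item[(A1)] The fields $f,g_1,\dots,g_q$ and their iterated Lie brackets span $\RR^n$ at every point.
\item[(A2)] Every state can be steered to every other state in finite time.
\item[(A3)] $f(0)=0$, the matrix $A=Df(0)$ is Hurwitz, and $(A,G(0))$ is controllable.
\end{itemize}
\end{assumption}

An example with one input is $\dot x_1=\sin x_2$, $\dot x_2=-\sin x_1-\sin x_2+u$. The system is \emph{fully actuated} if $GG^\tr$ is positive definite everywhere. In that case admissibility only asks that $f(0)=0$ and that $A$ be Hurwitz. Other attractors are always allowed.

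Let $\cF_G$ be the set of admissible drifts for a given $G$. It is open in the Fr\'echet space $\{f\in C^\infty: f(0)=0\}$. Indeed, (A1) and (A3) are open conditions. By (A3) there is a neighborhood of the origin, common to all nearby drifts, whose points can be steered to and from the origin. The possibility of steering every state to and from this neighborhood persists under perturbation, by compactness.

Let $S_t(y,x)$ be the infimum of $\frac12\int_0^t|u|^2$ over controls steering $y$ to $x$ in time $t$. It is lower semicontinuous in $(y,x)$, and it is attained when finite. The \emph{controllability energy} is
\begin{equation}\label{energy}
L(x)=L_c(x)=\inf_{t>0}S_t(0,x).
\end{equation}
By (A3), $S_1(0,x)\le C|x|^2$ near the origin, so \eqref{energy} agrees with the usual definition through trajectories with $x(-\infty)=0$. A local quadratic Lyapunov function $V$ satisfies $\dot V\le C|u|^2$, which gives $L(x)\ge|x|^2/C$ on $\cX$.

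\begin{definition}
The \emph{barrier} $\ell_*>0$ is the supremum of those $\ell$ for which the closure of $\{L<\ell\}$ lies in the basin of attraction of the origin for $\dot x=f(x)$. The \emph{well} is $\Omega=\{L<\ell_*\}$.
\end{definition}

The energy need not be smooth in the well. Near the origin, however, it is smooth, has a nondegenerate minimum, and solves
\begin{equation}\label{HJ}
f\cdot\nabla L+\tfrac12|G^\tr\nabla L|^2=0 ;
\end{equation}
the graph of $\nabla L$ is the local unstable manifold of the associated Hamiltonian system~\cite{lukes,scherpen}. The unstable manifold theorem with parameters therefore gives the following. Each admissible drift has a neighborhood $\cN\subset\cF_G$, and there are neighborhoods $O\subset O'$ of the origin, such that for all $f\in\cN$:
\begin{itemize}\itemsep0pt
\item[(P1)] On $O'$ the energy is smooth, solves \eqref{HJ}, and has no critical point other than $0$. It depends continuously on $f$ in $C^1(O')$, and smoothly on $(t,x)$ along lines $f+tw$.
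\item[(P2)] Backward trajectories of $f^*=f+GG^\tr\nabla L$ starting in $O$ stay in $O'$ and converge uniformly to $0$.
\end{itemize}

\subsection{Stochastically Forced Systems and Gramians in RKHS}
Replacing the input by white noise of \emph{level} $\eps>0$ gives
\begin{equation}\label{sde}
dX_t=f(X_t)\,dt+\sqrt\eps\,G(X_t)\circ dW^{(q)}_t .
\end{equation}
The Fokker--Planck operator is
\[
\cL_\eps\rho=\tfrac\eps2D\rho-\dv(f\rho),\qquad D=\sum_jY_j^2,\qquad Y_j\rho=\dv(g_j\rho).
\]
Write $\|\cdot\|_s$ for the Sobolev $H^s$ norm. Under (A1), both $P=\cL_\eps$ and its adjoint $P=\cL_\eps^*$ are hypoelliptic, and there is $\delta>0$ such that
\begin{equation}\label{sub}
\|\phi\|_{s+\delta}\le C_s(\|P\phi\|_s+\|\phi\|_s),\qquad s\in\RR,\quad\phi\in C^\infty
\end{equation}
\cite{hormander,kohn}. The constants depend on $f$ only through finitely many derivatives and the nondegeneracy of the spanning brackets, so they are locally uniform in $f$. We also use the maximal estimate of Rothschild and Stein~\cite{RS},
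\begin{equation}\label{max}
\sum_j\|Y_j^2\phi\|_0\le C(\|\cL_\eps\phi\|_0+\|\phi\|_0).
\end{equation}

As recalled below, \eqref{sde} has a unique invariant probability measure $\mu_\eps$. Let $K$ be a continuous kernel which is universal, meaning that its RKHS $\cH$ is dense in $C(\cX)$. Following~\cite{BH}, the \emph{gramian at level $\eps$} is the operator
\[
W_{c,\eps}=\int_\cX K_x\otimes K_x\,d\mu_\eps(x),\qquad K_x=K(x,\cdot).
\]
Since $\langle W_{c,\eps}\phi,\psi\rangle=\int\phi\psi\,d\mu_\eps$ for $\phi,\psi\in\cH$, two systems have the same gramian at level $\eps$ exactly when they have the same $\mu_\eps$.

\section{Invariant Measures as Functions of the Noise Level}
We need two facts about an admissible system: $\mu_\eps$ is analytic in $\eps$, and its behavior as $\eps\to0$ determines the energy in the well. Results of the second kind are classical for nondegenerate noise~\cite{FW,biswas}. We include a proof because our noise may be degenerate and the other attractors are arbitrary.

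\subsection{Analyticity}
\begin{lemma}\label{lem:rho}
Let the system be admissible, let $\eps>0$, and let $s\ge0$ be an integer.
\begin{itemize}\itemsep0pt
\item[(i)] The invariant probability measure is unique. It has a smooth positive density $\rho_\eps$, which spans $\ker\cL_\eps$.
\item[(ii)] $\cL_\eps$ is a bijection of the space of smooth functions of mean zero, and on this space $\|\phi\|_s+\|D\phi\|_s\le C_s\|\cL_\eps\phi\|_s$.
\item[(iii)] The map $\eps\mapsto\rho_\eps\in H^s$ is real analytic on $(0,\infty)$.
\item[(iv)] The map $f\mapsto\rho_\eps\in H^s$ is continuous on $\cF_G$. Along a line $f+tw$, with $w$ smooth and $w(0)=0$, its derivative at $t=0$ is $\cL_\eps^{-1}\dv(w\rho_\eps)$.
\end{itemize}
\end{lemma}

\begin{proof}
For (i), an invariant measure exists by compactness, and it has a smooth density $\rho_\eps\in\ker\cL_\eps$ by hypoellipticity. We can write
\[
\cL_\eps=\tfrac\eps2\sum_j(g_j\cdot\nabla)^2+\tilde f\cdot\nabla+c(x),\qquad \tilde f=-f+\eps\sum_j(\dv g_j)g_j .
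\]
The trajectories of $\dot x=\tilde f+Gu$ are the time reversals of those of \eqref{sys}, so this system satisfies (A2). By the Feynman--Kac formula and the support theorem~\cite{SV}, a nonnegative element of $\ker\cL_\eps$ which vanishes at one point vanishes everywhere. Hence $\rho_\eps>0$. For any real $\phi\in\ker\cL_\eps$, the same fact shows that $\phi-\min(\phi/\rho_\eps)\rho_\eps$ is zero. This proves (i). The same argument shows that $\ker\cL_\eps^*$ consists of the constants.

For (ii), neither kernel contains a nonzero function of mean zero. So \eqref{sub} and Rellich's theorem give $\|\phi\|_s\le C\|P\phi\|_s$ for $\phi$ of mean zero and $P=\cL_\eps,\cL_\eps^*$. By duality, the bound for $\cL_\eps^*$ shows that $\cL_\eps\phi=\psi$ has an $L^2$ solution whenever $\psi$ is smooth of mean zero. This solution is smooth, and we subtract a multiple of $\rho_\eps$ to make its mean zero.

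To bound $D\phi$, put $M=\sum_j\sum_{|\alpha|\le s}\|Y_j^2\partial^\alpha\phi\|_0$. The operator $T=[\partial^\alpha,Y_j]$ has order at most $s$, and $[\partial^\alpha,Y_j^2]=2Y_jT+[T,Y_j]$. Also $Y_j^*+Y_j$ is bounded, so $\|Y_j\psi\|_0\le\theta\|Y_j^2\psi\|_0+C_\theta\|\psi\|_0$ for every $\theta>0$. It follows that, for every $\theta>0$,
\[
\|[\partial^\alpha,D]\phi\|_0+\|[\partial^\alpha,\cL_\eps]\phi\|_0\le\theta M+C_\theta\|\phi\|_s,\qquad|\alpha|\le s.
\]
Apply \eqref{max} to each $\partial^\alpha\phi$ and take $\theta$ small. This bounds $M$, and hence $\|D\phi\|_s$, by $C(\|\cL_\eps\phi\|_s+\|\phi\|_s)$.

For (iii), let $\phi_0=\rho_\eps$ and $\phi_{k+1}=-\frac12\cL_\eps^{-1}D\phi_k$. This is well defined since $D\phi_k$ is a divergence. By (ii), $\|\phi_{k+1}\|_s+\|D\phi_{k+1}\|_s\le C_s\|D\phi_k\|_s$. For $|t|<\min(\eps,1/C_s)$ the series $\sum t^k\phi_k$ therefore converges in $H^s$. Its sum has integral one and is annihilated by $\cL_\eps+\frac t2D=\cL_{\eps+t}$, so it equals $\rho_{\eps+t}$.

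For (iv), let $\rho'$ be the density for a drift $f'$ near $f$. Probability measures are bounded in $H^{-n}$, so iterating \eqref{sub} bounds $\|\rho'\|_{s+2}$ uniformly for $f'$ near $f$. Both claims now follow from (ii) and the identity $\cL_\eps(\rho'-\rho_\eps)=\dv((f'-f)\rho')$.
\end{proof}

\subsection{The Small Noise Limit}
Since $\cX$ is compact, there is a sequence $\eps\to0$ along which $\mu_\eps$ satisfies a large deviation principle with speed $1/\eps$ and a lower semicontinuous rate function $I\ge0$ \cite[Lemma 4.1.23]{DZ}. Call a trajectory $(\gamma,u)$ of \eqref{sys} on $(-\infty,0]$ \emph{calibrated} if $L(\gamma_t)-L(\gamma_s)=\frac12\int_s^t|u|^2$ for all $s<t\le0$.

\begin{lemma}\label{lem:ldp}
Let the system be admissible, let $I$ be any such rate function, and let $0<\ell<\ell_*$. Then $I$ is finite, the set $\{L<\ell\}$ is the path component of the origin in $\{I<I(0)+\ell\}$, and $L=I-I(0)$ on this set. Each of its points is the endpoint of a calibrated trajectory.
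\end{lemma}

\begin{proof}
If the initial states converge to $y$, the law of $X_t$ satisfies a large deviation principle with rate $S_t(y,\cdot)$; this needs no ellipticity (\cite[\S5.6]{DZ}, \cite{baldi}). Hence, for the stationary process, $(X_0,X_t)$ satisfies one with rate $I(y)+S_t(y,x)$ \cite{chaganty}. Projecting onto the second coordinate gives
\begin{equation}\label{dp}
I(x)=\min_y\,[I(y)+S_t(y,x)],\qquad t>0 .
\end{equation}
As $I$ vanishes somewhere, (A2) shows that it is finite. Taking $y=0$ gives $I\le I(0)+L$.

Choose open sets $U_0,U_1$ with $\{L<\ell\}\subset U_0$, $\overline U_0\subset U_1$, and $\overline U_1$ inside the basin. The basin is contractible, so it is not all of $\cX$, and $\partial U_1\neq\emptyset$. Put $I_\partial=\min_{\partial U_1}I$.

Let $x\in\overline U_1$. Iterating \eqref{dp} with $t=1$ produces a trajectory on $(-\infty,0]$ ending at $x$ with
\begin{equation}\label{cal}
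I(\gamma_t)-I(\gamma_s)=\tfrac12\int_s^t|u|^2
\end{equation}
for integer $s<t$. The inequality $\le$ holds on every subinterval by \eqref{dp}, so \eqref{cal} holds for all $s<t$. If $\gamma$ meets $\partial U_1$, then $I(x)\ge I_\partial$. Otherwise $\gamma$ stays in $U_1$. The uncontrolled flow attracts $\overline U_1$ uniformly, and $\int_{-\infty}^{-t}|u|^2\to0$, so $\gamma_{-t}\to0$ as $t\to\infty$. Lower semicontinuity then gives $I(x)\ge I(0)+L(x)$. Thus
\begin{equation}\label{alt}
I\ge\min\{I(0)+L,\ I_\partial\}\quad\text{on }\overline U_1 .
\end{equation}

Next choose $t$ such that the time $t$ map of the uncontrolled flow sends $\overline U_1$ into $U_0$. Then $\theta=\inf\{S_t(y,x):y\in\overline U_0,\ x\notin U_0\}$ is positive. By stationarity,
\[
\mathbb P(X_0\notin U_0,\ X_t\in U_0)=\mathbb P(X_0\in U_0,\ X_t\notin U_0).
\]
Apply the large deviation lower bound on the left, at the uncontrolled trajectory starting from a minimizer of $I$ on $\partial U_1$, and the upper bound on the right. Using \eqref{alt} and $L(y)+S_t(y,x)\ge L(x)$, we obtain
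\[
I_\partial\ \ge\inf_{y\in\overline U_0,\ x\notin U_0}[I(y)+S_t(y,x)]\ \ge\ \min\{I(0)+\ell,\ I_\partial+\theta\}.
\]
Hence $I_\partial\ge I(0)+\ell$.

It follows from \eqref{alt} that $I=I(0)+L$ on $\{L<\ell\}$. This set is path connected, through trajectories from the origin, so it lies in the stated path component. Conversely, that component avoids $\partial U_1$, so it lies in $U_1$, and \eqref{alt} gives $L<\ell$ on it. Finally, a trajectory satisfying \eqref{cal} which ends in the component lies entirely in it, and so is calibrated.
\end{proof}

\section{Determination of the Controllability Energy by Gramians}
Earlier work on inverting stationary laws has aimed at the drift. A single invariant measure does not determine it when $n\ge2$~\cite{liu}. Positive results assume gradient structure~\cite{liu}, a known acyclic dependence graph~\cite{schwank}, or parametric models observed under known shifts of the drift~\cite{zweig}; see~\cite{nguyen} for time-dependent laws. Botvinick-Greenhouse and Yang~\cite{BGY} show that a vector field $v$ is determined by the functions $\dv(\rho_iv)$ for a generic family of more than $2n+1$ densities. Our densities cannot be chosen freely. They are all produced by one unknown system, and they may fail to determine $v$ however many levels are used.

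Two ideas below come from hybrid imaging. One is to read coefficients from the values and gradients of several solutions~\cite{bal}. The other is Alberti's use of analyticity in a frequency parameter to obtain nonvanishing Jacobians from finitely many frequencies~\cite{alberti,AC}. Here the Jacobian may vanish identically, and we use analyticity to reach the largest rank that the system allows.

\subsection{Sufficiency of $n+1$ Noise Levels}
For $\eps>0$ and a vector field $v$, define vectors in $\RR^{1+n}$ by
\[
z_\eps(x)=(\rho_\eps(x),\nabla\rho_\eps(x)),\qquad Jv(x)=(\dv v(x),v(x)),
\]
so that $\dv(v\rho_\eps)=z_\eps\cdot Jv$. Let $E_x=\operatorname{span}\{z_\eps(x):\eps>0\}$.

\begin{definition}
A tuple $(\eps_0,\dots,\eps_n)$ of positive levels is \emph{complete} for $(f,G)$ if $z_{\eps_0}(x),\dots,z_{\eps_n}(x)$ span $E_x$ for almost every $x$.
\end{definition}

In the next theorem, primes denote the quantities attached to a second system, and $a\wedge b=\min(a,b)$.

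\begin{theorem}\label{thm:unique}
Let $(f,G)$ be admissible.
\begin{itemize}\itemsep0pt
\item[(i)] Lebesgue almost every tuple in $(0,\infty)^{n+1}$ is complete for $(f,G)$.
\item[(ii)] If an admissible system $(f',G)$ has the same gramians as $(f,G)$ at the levels of such a complete tuple, then
\begin{equation}\label{concl}
\mu'_\eps=\mu_\eps\ \text{ for all }\eps>0,\qquad L'\wedge\ell=L\wedge\ell\ \text{ on $\cX$, where }\ell=\ell_*\wedge\ell_*'.
\end{equation}
\item[(iii)] Let $d=(n+1)(n+4)/2$. For almost every $d$-tuple of levels, \eqref{concl} holds for every admissible system $(f',G')$ with the same gramians at those levels, even if $G'\ne G$.
\end{itemize}
\end{theorem}

The exceptional sets depend on $(f,G)$ but not on the second system. Levels drawn independently and uniformly from $[1,2]$, for instance, work with probability one.

\begin{proof}
For (i), fix $x$ and let $k=\dim E_x\le n+1$. By Lemma~\ref{lem:rho}(iii) and Sobolev embedding, the Gram determinant of $z_{\eps_0}(x),\dots,z_{\eps_{k-1}}(x)$ is real analytic on $(0,\infty)^k$. It is not identically zero, so its zero set is null. The set of pairs $(x,(\eps_i))$ at which spanning fails is Borel, because the rational levels already span $E_x$. Fubini's theorem gives (i).

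For (ii), let $v=f'-f$. Subtracting the two stationary equations gives $z_{\eps_i}\cdot Jv=0$ for each $i$. By completeness, $Jv(x)\perp E_x$ for almost every $x$. Hence $\dv(v\rho_\eps)=0$ for every $\eps>0$, that is, $\cL'_\eps\rho_\eps=0$. Lemma~\ref{lem:rho}(i) gives $\mu'_\eps=\mu_\eps$. We may therefore apply Lemma~\ref{lem:ldp} to both systems with the same rate function $I$. For each energy level below $\ell_*\wedge\ell'_*$, it describes the sublevel set and the energy on it in terms of $I$ alone. This proves \eqref{concl}.

For (iii), the number $(\cL'_\eps-\cL_\eps)\rho_\eps(x)$ is obtained by applying a linear functional, independent of $\eps$, to the vector
\[
\bigl(z_\eps(x),\ (\eps\,\partial^\alpha\rho_\eps(x))_{|\alpha|\le2}\bigr)\in\RR^d .
\]
This vector is analytic in $\eps$. Repeat the proofs of (i) and (ii) with it in place of $z_\eps(x)$.
\end{proof}

\subsection{Necessity of $n+1$ Noise Levels}
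We now show that, for a generic system, each of the $n+1$ levels carries new information, however few inputs there are. It is convenient to treat the energy as the level $\eps=0$. Near the origin set
\[
z_0=(0,\nabla L),\qquad P_0=-f^*\cdot\nabla,
\]
and for $\eps>0$ set $P_\eps=\cL_\eps$. Let $w$ be a smooth vector field vanishing near the origin. Let $r_\eps$ be the derivative along $f+tw$, at $t=0$, of $\rho_\eps$ if $\eps>0$ and of $L$ if $\eps=0$. By Lemma~\ref{lem:rho}(iv), and by differentiating \eqref{HJ},
\begin{equation}\label{lin}
P_\eps r_\eps=z_\eps\cdot Jw,\qquad\eps\ge0.
\end{equation}
In all cases the second order symbol of $P_\eps$ is $-\frac\eps2|G^\tr\xi|^2$. By (P2), for $x\in O$ the value $r_0(x)$ is the integral of $-w\cdot\nabla L$ along the backward $f^*$-trajectory from $x$. Together with Lemma~\ref{lem:rho}(ii), this shows that there is an integer $p$ such that each map $w\mapsto r_\eps$ extends continuously from $C^p$ to $C^2$, for $w$ supported in a fixed compact set not containing the origin.

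\begin{proposition}\label{prop:rank}
Let $\eps_0,\dots,\eps_n\ge0$ be distinct, and let $\cN\subset\cF_G$ and $U\subset\cX$ be nonempty and open. If one of the levels is zero, assume that (P1) and (P2) hold on $\cN$ and that $U\subset O$. Then $z_{\eps_0}(x),\dots,z_{\eps_n}(x)$ are linearly independent for some $(f,x)\in\cN\times U$.
\end{proposition}

\begin{proof}
Write $z^i,r^i,P^i$ for the objects at level $\eps_i$. Let $k$ be the largest rank of $(z^0,\dots,z^n)$ on $\cN\times U$, and suppose that $k\le n$. Fix a drift $f$ attaining it. The rank equals $k$ on an open subset of $U$. By (A1) and $n\ge2$, $G$ does not vanish on any open set. So we can find a point $x_0$ with $G(x_0)\neq0$, and a small ball $U'\subset U$ around it with $0\notin\overline{U'}$, such that after relabeling $z^1,\dots,z^k$ are independent on $U'$. On this ball
\[
\sum_{i=0}^k\kappa_iz^i=0,\qquad\kappa_0=1,
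\]
with smooth coefficients $\kappa_i$. As $z^0(x_0)\ne0$, we may assume $\kappa_1(x_0)\ne0$. Since $k\le n$, there is a smooth nonvanishing $\RR^{1+n}$-valued function $(a,Z)$ on $U'$ orthogonal to $z^0,\dots,z^k$. One of $z^0,z^1$ has a positive first component, so $Z$ does not vanish.

Let $w$ be smooth with compact support in $U'$. By maximality of $k$, at each point of $U'$ the vectors belonging to $f+tw$ satisfy $\sum_{i=0}^k\kappa_i(t)z^i(t)=0$ for small $t$, with $\kappa_i(t)\to\kappa_i$. Take the inner product with $(a,Z)$, divide by $t$, and let $t\to0$. We get
\begin{equation}\label{constraint}
\sum_{i=0}^k\kappa_i\,(Z\cdot\nabla r^i+a_ir^i)=0\quad\text{on }U',
\end{equation}
where $a_i=a$ if $\eps_i>0$ and $a_i=0$ otherwise. By continuity, \eqref{lin} and \eqref{constraint} also hold for $w\in C^p$ with compact support in $U'$. We will contradict them with a suitable nonsmooth $w$.

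Choose $\xi\in\RR^n$ such that, at $x_0$, we have $G^\tr\xi\ne0$ and $Z\cdot\xi\ne0$. If a level is zero, require also $f^*\cdot\xi\ne0$; this is possible since $f^*(x_0)\ne0$ by (P2). Let $y(x)=|\xi\cdot(x-x_0)|^{2p+3}$. Its wave front set contains $(x_0,\xi)$. Choose a smooth $(b,V)$ with $z^1\cdot(b,V)=1$ and $z^i\cdot(b,V)=0$ for $2\le i\le k$. Near $x_0$, solve the linear ordinary differential equation along $Z$
\[
Z\cdot\nabla\theta+(\dv Z-a)\theta=by-\dv(yV),
\]
with $\theta=0$ on a transversal hyperplane. Let $w$ be $yV+\theta Z$ multiplied by a cutoff equal to one near $x_0$. Then $w\in C^p$, and $Jw=y\,(b,V)+\theta\,(a,Z)$ near $x_0$. By \eqref{lin}, near $x_0$,
\[
P^0r^0=-\kappa_1y,\qquad P^1r^1=y,\qquad P^ir^i=0\quad(2\le i\le k).
\]

We now use microlocal elliptic regularity: if a differential operator, scalar or matrix, has an invertible principal symbol at $(x_0,\xi)$, then a distribution is microlocally smooth there whenever its image is \cite[\S\S8.3, 18.1]{ALPDO}. Each $P^i$ is noncharacteristic at $(x_0,\xi)$, so $r^2,\dots,r^k$ are microlocally smooth there. Apply $Z\cdot\nabla$ to \eqref{constraint}, and combine the result with $P^0r^0+\kappa_1P^1r^1=0$. This is a second order system for $(r^0,r^1)$ whose right-hand side is microlocally smooth at $(x_0,\xi)$. Its principal symbol is
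\[
-\begin{pmatrix}(Z\cdot\xi)^2&\kappa_1(Z\cdot\xi)^2\\[2pt] \frac{\eps_0}2|G^\tr\xi|^2&\kappa_1\frac{\eps_1}2|G^\tr\xi|^2\end{pmatrix},
\]
which is invertible at $(x_0,\xi)$ because $\eps_0\ne\eps_1$. So $r^1$, and hence $y=P^1r^1$, is microlocally smooth at $(x_0,\xi)$. This contradicts the choice of $y$.
\end{proof}

Recall that a subset of $\cF_G$ is residual if it contains a countable intersection of dense open sets. Such a set is dense.

\begin{theorem}\label{thm:sharp}
Fix any $G$ for which $\cF_G$ is nonempty.
\begin{itemize}\itemsep0pt
\item[(i)] For any $n+1$ distinct positive levels, there is a residual set of $f\in\cF_G$ such that no other drift in $\cF_G$ has the same gramians at these levels.
\item[(ii)] For any $n$ distinct positive levels, there is a residual set of $f\in\cF_G$ with the following property. There is a smooth field $v$, with $v(0)=0$ and $Dv(0)=0$, such that for all small $t\ne0$ the drift $f+tv$ is admissible and has the same gramians as $f$ at these levels, while its controllability energy does not coincide with that of $f$ on any neighborhood of the origin.
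\end{itemize}
\end{theorem}

\begin{proof}
For (i), let $U$ run through a countable base of $\cX$. The set of $f$ for which $\det(z_{\eps_0},\dots,z_{\eps_n})\not\equiv0$ on $U$ is open by Lemma~\ref{lem:rho}(iv) and dense by Proposition~\ref{prop:rank}. For $f$ in all of these sets, the determinant is nonzero on a dense subset of $\cX$. The equations $z_{\eps_i}\cdot J(f'-f)=0$ then force $f'=f$.

For (ii), call the levels $\eps_1,\dots,\eps_n$ and add $\eps_0=0$. By Proposition~\ref{prop:rank}, (P1) and Lemma~\ref{lem:rho}(iv), for each $j\ge1$ there is a dense open set of drifts for which $z_0,z_{\eps_1},\dots,z_{\eps_n}$ are defined and independent at some point with $|x|<1/j$. Let $f$ belong to all of these sets. Put $H_i=\rho_{\eps_i}/\rho_{\eps_1}$ and $H=(H_2,\dots,H_n)$. The independence says that
\begin{equation}\label{det}
\det(\nabla L,\nabla H_2,\dots,\nabla H_n)\ne0
\end{equation}
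at points arbitrarily close to the origin.

Define a vector field $Z_H$ by $\xi\cdot Z_H=\det(\xi,\nabla H_2,\dots,\nabla H_n)$ for $\xi\in\RR^n$. It is divergence free, and $Z_H\cdot\nabla H_i=0$. Set
\[
v=\rho_{\eps_1}^{-1}\,|H-H(0)|^2\,Z_H .
\]
Each $\rho_{\eps_i}v$ is a function of $H$ times $Z_H$, so it is divergence free. Also $v(0)=0$ and $Dv(0)=0$. Thus $f+tv$ is admissible for small $t$ and has the same $n$ invariant densities as $f$.

If the two energies agreed near the origin for some $t\neq0$, subtracting their equations \eqref{HJ} would give $v\cdot\nabla L=0$ near the origin. But \eqref{det} holds on an open set accumulating at the origin. On that set $H$ is a submersion, so $H\ne H(0)$ on a dense subset of it. At those points $v\cdot\nabla L\ne0$, a contradiction.
\end{proof}

\section{Estimation of the Controllability Energy for Fully Actuated Systems}
Throughout this section the system is admissible and fully actuated, and $G$ is known. We observe $m$ independent samples $x_{i1},\dots,x_{im}$ from $\mu_{\eps_i}$, for each $i=0,\dots,n$.

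\subsection{The Estimator}
Let $N=\lceil\log^2m\rceil$. Let $\cH_N$ be the space of real trigonometric polynomials of degree at most $N$ in each variable, with the $L^2$ inner product. It is an RKHS whose kernel $K^N$ is the Dirichlet kernel. Applying the empirical gramian to the constant function gives a density estimate:
\[
\widehat W_i=\frac1m\sum_{j=1}^mK^N_{x_{ij}}\otimes K^N_{x_{ij}},\qquad\hat\rho_i=\widehat W_i1=\frac1m\sum_{j=1}^mK^N_{x_{ij}} .
\]

\begin{definition}\label{def:est}
Fix $s>n/2+1$ and $R>0$. Let $\hat f$ be any minimizer of
\[
Q(F)=\sum_{i=0}^n\bigl\|\tfrac{\eps_i}2D\hat\rho_i-\dv(F\hat\rho_i)\bigr\|_0^2
\]
over $F\in\cH_N^n$ with $F(0)=0$ and $\|F\|_s\le R$. The estimator $\hat L$ is the energy \eqref{energy} of the system $\dot x=\hat f(x)+G(x)u$.
\end{definition}

Finding $\hat f$ is a convex least squares problem, while evaluating $\hat L$ is a deterministic optimal control problem. Fitting a drift by a kernel residual of the stationary equation has been proposed before; see~\cite{lorch,schwank}. The difficulty here is that $\hat f$ need not converge to $f$.

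\subsection{Stability of the Energy}
We show that only the component of the drift error along $\nabla L$ matters. Full actuation lets us move along any segment at unit speed with bounded control. So $L$ is Lipschitz, $\Omega$ is open, and $L(x)$ is comparable to $|x|^2$ on $\cX$.

\begin{lemma}\label{lem:grad}
\mbox{}
\begin{itemize}\itemsep0pt
\item[(i)] $(0,\nabla L(x))\in E_x$ for almost every $x\in\Omega$.
\item[(ii)] Let $\ell_1<\ell_*$. There is $\lambda>0$ such that calibrated trajectories in $\{L\le\ell_1\}$ have smooth, uniformly bounded controls with $\frac12|u|^2\ge\lambda L(\gamma)$. At each point of this set where $L$ is differentiable, \eqref{HJ} holds and $\frac12|G^\tr\nabla L|^2\ge\lambda L$.
\end{itemize}
\end{lemma}

\begin{proof}
For (i), let $\eps\le1$ and rescale a ball of radius $\eps$ to unit size. The equation $\eps\cL_\eps\rho_\eps=0$ becomes uniformly elliptic with uniformly smooth coefficients. Harnack's inequality and the interior gradient estimate~\cite{GT} give $|\nabla\rho_\eps|\le C\rho_\eps/\eps$. So the functions $I_\eps=-\eps\log\rho_\eps$ are uniformly Lipschitz, and they are bounded since $\int\rho_\eps=1$. Along a sequence $\eps\to0$ they converge uniformly to some $I$, which is then the rate function of $\mu_\eps$ along that sequence. The functions
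\[
(-\eps,\nabla I_\eps)=-\eps z_\eps/\rho_\eps
\]
belong to the closed subspace $\{\zeta\in L^2:\zeta(x)\in E_x\text{ a.e.}\}$ and converge weakly to $(0,\nabla I)$. The limit belongs to the same subspace, and $\nabla I=\nabla L$ almost everywhere on $\Omega$ by Lemma~\ref{lem:ldp}.

For (ii), a calibrated trajectory minimizes energy between any two of its points. Since $G$ has full row rank, the maximum principle gives $u=G^\tr\pi$, where $(\gamma,\pi)$ is a smooth solution of Hamilton's equations for $\pi\cdot f+\frac12|G^\tr\pi|^2$. From $\frac12|u|^2=\frac d{dt}L(\gamma)\le C(1+|u|)$ we see that $u$ is bounded. Since $|\pi|$ is comparable to $|u|$, it follows that $|\dot\pi|\le C|\pi|$, and so $|u(t)|\le C_T|u(0)|$ on $[-T,0]$.

Next, $|\gamma_{-T}|\le C|\gamma_0|$, because $L$ is nondecreasing along $\gamma$. The uncontrolled flow converges exponentially on the compact subset $\{L\le\ell_1\}$ of the basin. Comparing $\gamma$ with the uncontrolled trajectory from $\gamma_{-T}$ gives
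\[
|\gamma_0|\le Ce^{-T/C}|\gamma_0|+C_T|u(0)| .
\]
Fixing $T$ large, we get $\frac12|u(0)|^2\ge\lambda L(\gamma_0)$. By translation the same holds at all times.

If $L$ is differentiable at $x$, then $\nabla L\cdot(f+Gu)-\frac12|u|^2\le0$ at $x$ for all $u\in\RR^q$. Equality holds for the terminal control of a calibrated trajectory ending at $x$, which exists by Lemma~\ref{lem:ldp}. This control is therefore the maximizer $G^\tr\nabla L(x)$, and the last two claims follow.
\end{proof}

\begin{proposition}\label{prop:stab}
Let $0<\ell<\ell_*$. There are $C,\eta_0>0$ with the following property. Let $f'$ be a vector field with Lipschitz constant $\Lambda$ and $f'(0)=0$, and let $L'$ be the energy \eqref{energy} of $(f',G)$. If $0<\eta\le\eta_0$ and $|(f'-f)\cdot\nabla L|\le\eta$ almost everywhere on $\Omega$, then
\[
\sup_\cX|L'\wedge\ell-L\wedge\ell|\le C(1+\Lambda)^2\,\eta\log(1/\eta).
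\]
\end{proposition}

\begin{proof}
Put $v=f'-f$. Fix $\ell_1\in(\ell,\ell_*)$ and take $\lambda$ from Lemma~\ref{lem:grad}.

For the lower bound on $L'$, let
\[
\psi=\Phi(L\wedge\ell),\qquad\Phi(t)=\int_0^t\Bigl(1-\frac\eta{\lambda\sigma}\Bigr)_+d\sigma .
\]
Almost everywhere on $\{L<\ell\}$, with $\vartheta=\Phi'(L)$, Lemma~\ref{lem:grad}(ii) gives
\[
f'\cdot\nabla\psi+\tfrac12|G^\tr\nabla\psi|^2=\vartheta\bigl[v\cdot\nabla L-(1-\vartheta)\tfrac12|G^\tr\nabla L|^2\bigr]\le0 .
\]
Elsewhere $\nabla\psi=0$ almost everywhere. By convexity in the gradient, mollifications of $\psi$ satisfy the same inequality up to a uniformly vanishing error. Integrating along trajectories of $(f',G)$ from the origin gives $L'\ge\psi$. Since $\psi\le\ell$,
\[
L'\wedge\ell\ge\psi\ge L\wedge\ell-C\eta\log(1/\eta).
\]

For the upper bound it suffices to consider $x$ with $L(x)<\ell$. Let $\tau=\lambda^{-1}\log(1/\eta)$, and take $\eta_0$ so small that $\tau\ge1$ and $\eta\tau<\ell_1-\ell$. Let $M$ be a large integer and $h=\tau/M$. Starting from $x_0=x$, define $x_{k+1}$ in two moves. First follow a calibrated trajectory of $(f,G)$ backward from $x_k$ for time $h$, and let $e_k$ be the energy of this piece. Then follow the flow of $v$ backward for time $h$. By mollification, the second move changes $L\wedge\ell_*$ by at most $\eta h$. By induction all the points lie in $\{L\le\ell_1\}$, and Lemma~\ref{lem:grad}(ii) gives
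\[
L(x_{k+1})\le L(x_k)-e_k+\eta h\le e^{-\lambda h}L(x_k)+\eta h .
\]
Consequently $\sum_{k<M}e_k\le L(x)+\eta\tau$ and $L(x_M)\le\ell\eta+\eta\tau$.

Concatenate the controls of the calibrated pieces into a control $u$ on $[-\tau,0]$. It is bounded independently of $M$. In local coordinates,
\[
x_k-x_{k+1}=\int_{-(k+1)h}^{-kh}\bigl(f'(x_k)+G(x_k)u(t)\bigr)\,dt+O(h^2),
\]
with a constant independent of $M$ and $k$. By Gronwall's inequality, the trajectory of $(f',G)$ with control $u$ that ends at $x$ starts at a point $y$ within $O(h)$ of $x_M$. For large $M$ we therefore have $|y|^2\le C\eta\tau$. Traversing the segment from $0$ to $y$ in unit time shows that $L'(y)\le C(1+\Lambda)^2|y|^2$. Hence
\[
L'(x)\le L'(y)+\sum_{k<M}e_k\le L(x)+C(1+\Lambda)^2\eta\tau .\qedhere
\]
\end{proof}

To control $\eta$ by the residuals of the stationary equations, we must solve a linear system whose rank may vary with $x$. For analytic systems this costs only finitely many derivatives. We use Malgrange's theorem (\cite[Ch.~VI]{malgrange}, \cite[Ch.~VI]{tougeron}): multiplication by a matrix of real analytic functions on an open subset of $\RR^n$ has closed range in $C^\infty$. The statement carries over to $\cX$ by a partition of unity.

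\begin{lemma}\label{lem:div}
Let $f$ and $G$ be real analytic and let $(\eps_0,\dots,\eps_n)$ be complete. There are $r$ and $C$ such that every smooth vector field $v$ satisfies
\[
\|v\cdot\nabla L\|_{L^\infty(\Omega)}\le C\sum_{i=0}^n\|\dv(v\rho_{\eps_i})\|_{C^r}.
\]
\end{lemma}

\begin{proof}
The densities are analytic, by elliptic regularity. So the map $\mathcal M\zeta=(z_{\eps_i}\cdot\zeta)_{i=0}^n$ on $C^\infty(\cX,\RR^{1+n})$ has closed range. By the open mapping theorem for Fr\'echet spaces, there are $r$ and $C$ such that each $y$ in the range has a preimage $\zeta$ with $\|\zeta\|_\infty\le C\|y\|_{C^r}$. Take $y=\mathcal M Jv$. By completeness, $Jv-\zeta$ is orthogonal to $E_x$ almost everywhere. Lemma~\ref{lem:grad}(i) then gives $v\cdot\nabla L=\zeta\cdot(0,\nabla L)$ almost everywhere on $\Omega$, and $\nabla L$ is bounded.
\end{proof}

\subsection{Consistency}
\begin{theorem}\label{thm:est}
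Let $(f,G)$ be admissible and fully actuated, with $\|f\|_s<R$, where $s$ and $R$ are as in Definition~\ref{def:est}. Let $(\eps_0,\dots,\eps_n)$ be complete, as almost every tuple is, and let $0<\ell<\ell_*$.
\begin{itemize}\itemsep0pt
\item[(i)] Almost surely, $\sup_\cX|\hat L\wedge\ell-L\wedge\ell|\to0$ as $m\to\infty$.
\item[(ii)] If $f$ and $G$ are real analytic, there is a constant $C$, depending on the system, the levels, $\ell$, $s$ and $R$, such that almost surely, for all large $m$,
\[
\sup_\cX|\hat L\wedge\ell-L\wedge\ell|\le\frac{(\log m)^C}{\sqrt m}.
\]
\end{itemize}
\end{theorem}

\begin{proof}
By Hoeffding's inequality and the Borel--Cantelli lemma, almost surely for large $m$, all the empirical Fourier coefficients defining the $\hat\rho_i$ are within $C\sqrt{\log m/m}$ of their means. We work on this event. Then $\hat\rho_i\to\rho_{\eps_i}$ in every $C^r$ norm. Let $f_N$ be the projection of $f$ onto $\cH_N^n$, minus its value at the origin. It converges to $f$ in $C^\infty$ and is feasible for large $m$. Hence $Q(\hat f)\le Q(f_N)\to0$. The constraint $\|\hat f\|_s\le R$ keeps $\hat f$ in a compact subset of $C^1$, so its Lipschitz constant is bounded. By Proposition~\ref{prop:stab}, it remains to bound
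\[
\eta_m=\|(\hat f-f)\cdot\nabla L\|_{L^\infty(\Omega)}.
\]

For (i), let $f^\dagger$ be any subsequential $C^1$ limit of $\hat f$. Passing to the limit in $Q$ gives $\dv((f^\dagger-f)\rho_{\eps_i})=0$ for all $i$. Completeness and Lemma~\ref{lem:grad}(i) give $(f^\dagger-f)\cdot\nabla L=0$ almost everywhere on $\Omega$. As this holds for every limit point, $\eta_m\to0$.

For (ii), write $\lesssim$ for inequality, for large $m$, up to a fixed power of $\log m$. The Fourier coefficients of $f$ and $\rho_{\eps_i}$ decay exponentially, and $N\ge\log^2m$. So for each fixed $r$,
\[
\|\hat\rho_i-\rho_{\eps_i}\|_{C^{r+2}}+\|f_N-f\|_{C^{r+1}}\lesssim m^{-1/2}.
\]
Thus $Q(\hat f)\le Q(f_N)\lesssim m^{-1}$. Subtracting the two residuals gives
\[
\|\dv((\hat f-f_N)\hat\rho_i)\|_0\lesssim m^{-1/2}.
\]
The function on the left is a trigonometric polynomial of degree at most $2N$, so the same bound holds in $C^r$. Likewise $\|\hat f\|_{C^{r+1}}\lesssim1$. We may therefore replace $\hat\rho_i$ by $\rho_{\eps_i}$ and $f_N$ by $f$, and obtain $\|\dv((\hat f-f)\rho_{\eps_i})\|_{C^r}\lesssim m^{-1/2}$. Lemma~\ref{lem:div} gives $\eta_m\lesssim m^{-1/2}$, which proves (ii).
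\end{proof}

\section{Conclusion}
For admissible systems on the $n$-torus with known input fields, the linear relation between the gramian and the controllability energy has an exact nonlinear counterpart. Kernel gramians at almost any $n+1$ noise levels determine every invariant measure and the energy below the barrier, and $n$ levels generically do not. For fully actuated analytic systems with a known Sobolev bound on the drift, the energy below the barrier can be estimated at a nearly parametric rate, without time information and without sending the noise to zero.

Several questions remain open. The constants in Theorem~\ref{thm:est} are not explicit, and we do not claim uniformity over a class of systems. For underactuated systems we have proved uniqueness and the optimal count, but no estimation result. We also do not know whether the exceptional set of levels can be removed for analytic systems, what the optimal count is when $G$ is unknown, or which growth conditions would allow the same theory on $\RR^n$.

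\end{document}
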